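# Tight Sample Complexity of Preference Graph Ensemble and Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic judgments from several evaluators can be reconciled by adding their preference graphs and keeping a maximum acyclic subgraph (MAS). Hu et al. proved that the result contains the ground-truth DAG once there are enough evaluators, but for $n$ candidates their bound can require order $n^4\log n$ of them. We determine the true order when pairs are perturbed independently. At fixed noise and confidence levels, the worst case is $\Theta(n\log n)$ for transitive ground truths and $\Theta(n^3)$ for arbitrary DAGs. For transitive ground truths, our upper and lower bounds match in both noise parameters and in the confidence, and the error exponent is tight up to absolute constants on every instance. The main tool shows that an optimal ordering cannot align strongly with the noise at any single vertex.

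## 1 Introduction

Language models are often evaluated by asking judges to compare responses in pairs, and the resulting preferences can contain cycles. The PGED framework of Hu et al. (2024) adds the graphs of $N$ evaluators and deletes a feedback arc set. Their main theorem shows that an optimal deletion preserves a ground-truth DAG $G$ with high probability.

However, that guarantee deteriorates quickly when $G$ leaves pairs unconnected, as it does when responses are tied or incomparable. With $U$ such pairs, it asks for order $U^2\log U$ evaluators, because the proof lets the noise on all $U$ pairs act together against one true arc. One expects this noise to cancel. The difficulty is that the optimal ordering is chosen after the noise is seen, and is chosen to agree with it.

We determine how much cancellation survives this optimization. Our contributions are the following.

- **Transitive ground truths.** We replace $U^2$ by $\kappa\le\min\{n-2,U/2\}$, the largest number of candidates unconnected to both ends of a true arc. The worst case falls from $n^4\log n$ to $n\log n$ (Theorem 1).
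- **Arbitrary DAGs.** We replace $U^2\log U$ by $U^{3/2}$, so the worst case is $n^3$ (Theorem 2).
- **Optimality.** We prove matching lower bounds for both results (Theorem 3). We also show that independence across pairs is necessary for them. Without it the earlier bound can still be improved, but its factor $U^2$ cannot (Proposition 1).

## 2 Related Work

**Preference recovery.** The closest result is Theorem 1 of Hu et al. (2024), restated as (1) below. We know of no later improvement of it. Most other work assumes a total order as ground truth. Caragiannis, Procaccia, and Shah (2016) show that logarithmically many Mallows votes are necessary, and that they suffice for pairwise-majority consistent rules. Huang, Sun, and Yang (2026) study recovery of a latent ranking by majority vote over LLM comparison graphs. Braverman and Mossel (2008), Mao, Weed, and Rigollet (2018), and Kunisky, Spielman, and Yu (2024) study approximate recovery of a hidden permutation. Shah et al. (2017) show that minimum feedback arc sets can perform poorly under general stochastic transitivity. Our bounds reduce to the familiar logarithmic rate for total orders. What is new is the cost of unconnected pairs.

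**Random tournaments and influences.** The best ordering of a random tournament beats a typical one by order $n^{3/2}$ (Spencer 1971; de la Vega 1983). Our $n^3$ lower bound exploits this effect and reuses de la Vega's dyadic argument. For Theorem 1, we compare the influences of two groups of variables and integrate the Margulis–Russo formula, a strategy that Aizenman and Grimmett (1991) used in percolation. The comparison needed for orderings is our Lemma 2. Theorem 2 uses chaining with brackets (Ossiander 1987), together with an entropy bound for permuted Young diagrams (Lemma 3).

## 3 Preference Graph Ensemble and Denoising

This section fixes notation and expresses the two operations of Hu et al. in terms of orderings.

### 3.1 Preliminaries

The ground truth is a DAG $G=(V,A)$ with $n=|V|\ge2$. A pair is *unconnected* if no arc joins it, and $U=\binom n2-|A|$ counts these pairs. The DAG is *transitive* if $u\to v$ and $v\to w$ imply $u\to w$. Hu et al. assume transitivity in their framework, but state their theorem for every DAG.

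For an arc $u\to v$, let $W_{uv}$ be the set of vertices unconnected to both $u$ and $v$. Put $\kappa_{uv}=|W_{uv}|$ and $\kappa(G)=\max_{(u\to v)\in A}\kappa_{uv}$, with $\kappa(G)=0$ if $A$ is empty.

We write $x<_\pi y$ if $x$ precedes $y$ in an ordering $\pi$. An *extension* is an ordering in which all arcs of $G$ point forward. The set of pairs ordered differently by $\pi$ and $\pi'$ is $\mathrm{Inv}(\pi,\pi')$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

### 3.2 Graph Ensemble

The ensemble $\widehat G$ of $G_1,\dots,G_N$ weights each arc by the number of graphs containing it. The *vote* $\xi^i_{xy}=-\xi^i_{yx}$ is $1$ if $G_i$ contains $x\to y$, is $-1$ if it contains $y\to x$, and is $0$ otherwise. The *margin* is $X_{xy}=\sum_i\xi^i_{xy}$. We write $X(v,I)=\sum_{w\in I}X_{vw}$, and $X(F)=\sum_{(x,y)\in F}X_{xy}$ for a set $F$ of ordered pairs.

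### 3.3 Graph Denoising

Denoising returns a maximum-weight acyclic subgraph $\mathrm{MAS}(\widehat G)$. These subgraphs are exactly the sets of forward arcs of the orderings that maximize the *score* $\sum_{x<_\pi y}X_{xy}$. This has two consequences.

- If all true arcs have positive margin and every optimal ordering is an extension, then every MAS contains $G$.
- If no extension is optimal, then no MAS contains $G$.

We use only these two facts, so our results hold for every tie-breaking rule.

## 4 Theoretical Analysis

Let $G_1,\dots,G_N$ be independent draws from the generator $\mathcal G(G,\delta_1,\delta_2)$ of Hu et al., where $\delta_1=\frac12-\epsilon$ and $\epsilon>0$:

1. A true arc is reversed with probability $\delta_1$ and kept otherwise.
2. An unconnected pair receives a *neutral vote*, equal to $1$ or $-1$ with probability $\delta_2/2$ each and to $0$ otherwise.

We take different pairs to be perturbed independently. Hu et al. specify and use only the law of each pair; Proposition 1 treats that more general reading. Their guarantee is

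$$
\mathbb P\big(G\subseteq \mathrm{MAS}(\widehat G)\big)\ge 1-2|A|e^{-N\epsilon^2/2}-2U\exp\left(-\frac{N\epsilon^2}{6U^2\delta_2+2U\epsilon}\right).\tag{1}
$$

For transitive ground truths, the dependence on $U$ can be removed.

**Theorem 1.** *If $G$ is transitive, then*

$$
\mathbb P\big(G\subseteq \mathrm{MAS}(\widehat G)\big)\ge 1-3\sum_{(u\to v)\in A}(1+\kappa_{uv})^2\exp\left(-\frac{cN\epsilon^2}{1+\delta_2\kappa_{uv}}\right).
$$

For other DAGs, the denominator in the exponent of (1) can be reduced by a factor of order $U$.

**Theorem 2.** *For every DAG $G$,*

$$
\mathbb P\big(G\subseteq \mathrm{MAS}(\widehat G)\big)\ge 1-|A|e^{-N\epsilon^2/2}-3\exp\left(\sqrt U-\frac{cN\epsilon^2}{U\delta_2+\epsilon}\right).
$$

To state optimality, let $N^*(G,\eta)$ be the least $N_0\ge1$ such that recovery fails with probability at most $\eta$ for every $N\ge N_0$.

**Theorem 3.** *Let $0<\epsilon\le1/4$, $0<\eta\le1/100$ and $0\le\delta_2\le1$.*

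*(i) For $0\le\kappa\le n-2$, over transitive DAGs with $n$ vertices and $\kappa(G)\le\kappa$,*

$$
\max_G N^*(G,\eta)\asymp\frac{(1+\delta_2\kappa)\log(n/\eta)}{\epsilon^2}.
$$

*(ii) There is an absolute constant $C_0$ such that, for $0\le U\le\binom n2$, over DAGs with $n$ vertices and at most $U$ unconnected pairs,*

$$
\max_G N^*(G,\eta)\asymp\frac1{\epsilon^2}\begin{cases}\log(n/\eta)+\delta_2U\big(\sqrt U+\log(1/\eta)\big),&\delta_2U\ge C_0\epsilon,\\ \log(n/\eta),&\delta_2U\le\epsilon/2.\end{cases}
$$

*(iii) For every transitive $G$ with at least one arc and all sufficiently large $N$,*

$$
-\frac1N\log\mathbb P\big(G\not\subseteq\mathrm{MAS}(\widehat G)\big)\asymp\frac{\epsilon^2}{1+\delta_2\kappa(G)}.
$$

**Proposition 1.** *Suppose the evaluators are independent and each vote has the law above, but the votes of one evaluator may be arbitrarily dependent. For every DAG with $U\ge1$,*

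$$
\mathbb P\big(G\subseteq \mathrm{MAS}(\widehat G)\big)\ge 1-|A|e^{-N\epsilon^2/2}-2\exp\left(-\frac{N\epsilon^2}{2U^2\delta_2+U\epsilon}\right).
$$

*If $U+1$ is a square, $\delta_2U\ge C$ and $\eta\le1/100$, then some such model has $N^*(G,\eta)\ge c\,\delta_2U^2\log(1/\eta)/\epsilon^2$.*

The proofs are in Appendices B–E. For Theorem 1, transitivity reduces a failure to a large sum of noise terms at one vertex. This sum runs over a data-dependent subset of $\kappa$ pairs, and the worst subset has a sum of order $\kappa$ standard deviations. We show that the subset selected by the optimal ordering reaches only about $\sqrt\kappa$.

## 5 Case Study

Fix $\epsilon\le1/4$, $\delta_2>0$ and $\eta\le1/100$.

In Case 1, half of the responses are correct, each correct response beats each incorrect one, and all other pairs are unconnected. Then $U$ has order $n^2$, so (1) asks for order $n^4\log n$ evaluators. Since $\kappa(G)=0$, Theorem 1 shows that $O(\log n)$ suffice.

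In Case 2, the only arcs are $L\to u\to v\to R$, for sets $L,R$ of suitable sizes proportional to $n$. Giving up the single arc $u\to v$ lets an ordering mix $L$ with $R$ to fit the noise. Appendix D shows that $N^*(G,\eta)$ has order $n^3$. The transitive closure of this graph has $\kappa=0$ and needs only $O(\log n)$ evaluators.

## 6 Conclusion

We determined how many evaluators MAS denoising needs to preserve a ground-truth preference graph. For transitive graphs the answer is governed by the local quantity $\kappa$. For general DAGs it grows like $U^{3/2}$. It remains open to characterize $N^*(G,\eta)$ for each individual DAG at constant $\eta$.

## References

- Aizenman, M.; and Grimmett, G. 1991. Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Stat. Phys.*
- Braverman, M.; and Mossel, E. 2008. Noisy sorting without resampling. *SODA*.
- Caragiannis, I.; Procaccia, A. D.; and Shah, N. 2016. When do noisy votes reveal the truth? *ACM Trans. Econ. Comput.*
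- de la Vega, W. F. 1983. On the maximum cardinality of a consistent set of arcs in a random tournament. *J. Combin. Theory B*.
- Diaconis, P.; and Graham, R. L. 1977. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B*.
- Hu, Z.; Zhang, J.; Xiong, Z.; Ratner, A.; Ding, K.; and Krishna, R. 2024. Towards acyclic preference evaluation of language models via multiple evaluators. arXiv:2410.12869. Also titled *Resolving preference conflicts in LLM-as-a-judge*.
- Huang, D.; Sun, J.; and Yang, P. 2026. Prompt perturbation for reliable LLM evaluation over comparison graphs. arXiv:2606.17634.
- Kunisky, D.; Spielman, D. A.; and Yu, X. 2024. Inference of rankings planted in random tournaments. arXiv:2407.16597.
- Mao, C.; Weed, J.; and Rigollet, P. 2018. Minimax rates and efficient algorithms for noisy sorting. *ALT*.
- Ossiander, M. 1987. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*
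- Shah, N. B.; Balakrishnan, S.; Guntuboyina, A.; and Wainwright, M. J. 2017. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Trans. Inf. Theory*.
- Spencer, J. 1971. Optimal ranking of tournaments. *Networks*.

## A Limitation

Like (1), our results concern the exact MAS rather than the greedy heuristic used in the PGED implementation. The lower bounds concern this rule and are not information-theoretic. If $\epsilon$ is known, keeping only the margins above $\epsilon N$ recovers $G$ from $O(\log(n/\eta)/\epsilon^2)$ evaluators, by Hoeffding's inequality. We have not optimized constants, and Theorem 3(ii) leaves open the window $\epsilon/2<\delta_2U<C_0\epsilon$.

## B Proof of Theorem 1

Throughout the appendices, $\delta=\delta_2$. We use Bernstein's inequality in the following form. If $S$ is a sum of independent centered variables in $[-1,1]$ with total variance at most $s$, then

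$$
\mathbb P\big(S>\sqrt{2sh}+h\big)\le e^{-h}.\tag{2}
$$

As in Hu et al., we start from the event that all true arcs have a clear margin:

- $(\mathcal E_1)$ $X_{uv}\ge\epsilon N$ for every $(u\to v)\in A$.

Since $\mathbb EX_{uv}=2\epsilon N$, Hoeffding's inequality gives $\mathbb P(\mathcal E_1^c)\le|A|e^{-N\epsilon^2/2}$.

**Proof of Theorem 1.** On each true arc draw $N$ auxiliary independent neutral votes, with sum $Z_{uv}=-Z_{vu}$. On unconnected pairs put $Z=X$. Thus $Z$ is a sum of $N$ neutral votes on every pair.

Define antisymmetric margins $X'$ by $X'_{uv}=\epsilon N/2+Z_{uv}$ on true arcs and $X'=Z$ on unconnected pairs. Let $\pi^*$ maximize the $X'$-score, with ties broken by a fixed priority list that puts all non-extensions first. Let $I_{uv}(\pi)$ be the set of vertices of $W_{uv}$ lying between $u$ and $v$ in $\pi$. Consider two further events:

- $(\mathcal E_2)$ $|Z_{uv}|\le\epsilon N/4$ for every true arc.
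- $(\mathcal E_3)$ $Z(v,I_{uv}(\pi^*))<\epsilon N/4$ for every true arc $u\to v$.

We claim that the three events imply recovery. Suppose $\pi^*$ reverses a true arc, and choose such an arc $u\to v$ with its endpoints as close as possible. Let $w$ lie between them. An arc $w\to v$ or $u\to w$ would be a shorter reversed arc. By transitivity, an arc $w\to u$ or $v\to w$ would imply one of these. Hence $w\in W_{uv}$.

Moving $v$ to just after $u$ therefore changes the $X'$-score by

$$
2\big(X'_{uv}-Z(v,I_{uv}(\pi^*))\big)>0,
$$

a contradiction. So $\pi^*$ is an extension, and by the priority rule it strictly beats every non-extension under $X'$. Passing from $X'$ to $X$ only raises the margins of true arcs, which preserves these strict inequalities. This proves the claim.

Each arc violates $\mathcal E_2$ with probability at most $2e^{-N\epsilon^2/32}$. For $\mathcal E_3$, fix an arc and put $m=\kappa_{uv}$. A violation is impossible if $m\delta=0$. Otherwise, condition on $Z$ on all pairs not contained in $W_{uv}\cup\{v\}$, and apply Lemma 1 below with $h=cN\epsilon^2/(1+m\delta)$. For small $c$ its threshold is below $\epsilon N/4$, so the violation probability is at most $4me^{-h}+m^2e^{-N/18}$.

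The total contribution of this arc to the three failure probabilities is at most $(3+4m+m^2)e^{-h}\le3(1+m)^2e^{-h}$. Summing over arcs completes the proof. ∎

**Lemma 1 (Noise at one vertex).** *Let $v\in V$ and $W\subseteq V\setminus\{v\}$, with $|W|=m\ge1$ and $\delta>0$. Give each pair in $W\cup\{v\}$ its own $N$ independent neutral votes $\xi^i_{xy}$, with sum $Z_{xy}$. Let $\Phi$ be any fixed real function on orderings of $V$, and let $I$ be any fixed map from orderings to subsets of $W$. Let $\pi^*$ maximize*

$$
\Phi(\pi)+\sum_{x,y\in W\cup\{v\}:\ x<_\pi y}Z_{xy},
$$

*with ties broken by a fixed priority list. Then for every $h>0$,*

$$
\mathbb P\Big(Z(v,I(\pi^*))>C\big(\sqrt{mN\delta h}+h\big)\Big)\le4me^{-h}+m^2e^{-N/18}.
$$

**Proof.** We may assume $h\ge\log(2m)$. Put $s=mN\delta$ and $q=\delta/2$. For each ordering we construct a change of measure that does not increase its chance of winning. This bounds a likelihood ratio at $\pi^*$, from which we extract $Z(v,I(\pi^*))$.

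*Step 1: the change of measure.* For $b\in\{-1,1\}$, let $b^\circ=0$ if $\delta\le2/3$, and $b^\circ=-b$ otherwise. A neutral vote equals $b^\circ$ with a probability $p\ge1/3$ that does not depend on $b$. Put

$$
j=|b-b^\circ|\in\{1,2\},\qquad \rho=q/p\le\min\{1,3q\},\qquad Y_b(\xi)=\mathbf 1\{\xi=b\}-\rho\,\mathbf 1\{\xi=b^\circ\}.
$$

Direct calculation gives

$$
\mathbb EY_b=0,\qquad \mathbb EY_b^2\le2q,\qquad Y_b^2\le Y_b+2\rho,\qquad Y_1(\xi)-Y_{-1}(\xi)=j\xi.\tag{3}
$$

Fix $\pi$. Let $d(w)$ be the distance between the positions of $w$ and $v$ in the restriction of $\pi$ to $W\cup\{v\}$. For $e=\{x,y\}\subseteq W$, let $r_e=\max\{d(x),d(y)\}$. With $K=108$, give each pair an orientation, a value $b_e$ and a coefficient $a_e$:

- An *inner pair* $e\subseteq W$ is oriented along $\pi$, and has $b_e=-1$ and $a_e=K/r_e$.
- A *star pair* $e=(v,w)$ has $a_e=-1$. It has $b_e=-1$ if $w\in I(\pi)$, and $b_e=1$ otherwise.

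For $0\le\theta\le1/(2K)$, let $\mathbb P_\theta$ be the product measure with density

$$
L_{\pi,\theta}=\prod_e\prod_{i=1}^N\big(1+\theta a_eY_{b_e}(\xi_e^i)\big).
$$

Under it, a vote on $e$ equals $b_e$ with probability $q+q\theta a_e$, and equals $b_e^\circ$ with probability $p_e=p-q\theta a_e$.

*Step 2: comparison of influences.* Divide the orderings into $m+1$ classes according to how many vertices of $W$ precede $v$. Let $E_\pi$ be the event that $\pi$ wins within its class and every inner pair $e$ has at least $N/6$ votes equal to $b_e^\circ$. We show that $\mathbb P_\theta(E_\pi)$ is nonincreasing in $\theta$.

Differentiating the product measure gives

$$
\frac{d}{d\theta}\mathbb P_\theta(E_\pi)=q\sum_e\frac{a_e}{p_e}\,\mathbb E_\theta\sum_{i:\ \xi_e^i=b_e^\circ}\Delta_{e,i},\tag{4}
$$

where $\Delta_{e,i}$ is the change in $\mathbf 1_{E_\pi}$ when the vote $\xi^i_e$ is replaced by $b_e$.

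On $E_\pi$, call a pair *fragile* if moving its margin by $j$ against $\pi$ makes $\pi$ lose within its class. Such a move reduces the lead of $\pi$ over $\pi'$ by $2j$ if the pair belongs to $\mathrm{Inv}(\pi,\pi')$, and otherwise leaves the lead unchanged. So the set $F$ of fragile pairs is the union of the sets $\mathrm{Inv}(\pi,\pi')$, restricted to $W\cup\{v\}$, over those $\pi'$ in the class that would beat $\pi$ if given a bonus of $2j$.

For an inner pair, the replacement cannot create $E_\pi$, so $\Delta_{e,i}\le0$. If $E_\pi$ holds and $e\in F$, at least $N/6$ of these terms equal $-1$. Also $p_e\le p$.

For a star pair, a term contributes positively to (4) only if $E_\pi$ holds and $e\in F$. There are at most $N$ such terms, and $p_e\ge p$. Hence Lemma 2 below gives

$$
\frac{d}{d\theta}\mathbb P_\theta(E_\pi)\le\frac{qN}{p}\,\mathbb E_\theta\left[\mathbf 1_{E_\pi}\Big(\deg_F(v)-\frac K6\sum_{e\in F,\ e\subseteq W}\frac1{r_e}\Big)\right]\le0.
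$$

Let $\mathcal B$ be the event that every ordered pair in $W$ has at least $N/6$ votes equal to $(-1)^\circ$. Hoeffding's inequality gives $\mathbb P(\mathcal B^c)\le m^2e^{-N/18}$. On $\mathcal B$ the event $E_{\pi^*}$ holds. Since the events $E_\pi$ are disjoint within each class,

$$
\mathbb E[\mathbf 1_{\mathcal B}L_{\pi^*,\theta}]\le\sum_\pi\mathbb E[\mathbf 1_{E_\pi}L_{\pi,\theta}]\le\sum_\pi\mathbb P(E_\pi)\le m+1.
$$

Fix $\theta=\min\{1/(2K),\sqrt{h/s}\}$. By Markov's inequality,

$$
\log L_{\pi^*,\theta}\le h\tag{5}
$$

except with probability $(m+1)e^{-h}+m^2e^{-N/18}$.

*Step 3: a uniform bound for inner pairs.* For every $\mu\ge0$ we have $\mathbb Ee^{-\mu Y_b}\le e^{3q\mu^2}$. If $\mu\rho\le1$, this follows from (3) and $e^z\le1+z+z^2$ for $z\le1$. If $\mu\rho>1$, it follows from $-\mu Y_b\le\mu\rho\le\mu^2\rho^2\le3q\mu^2$.

For a fixed sequence $x_1,\dots,x_\ell$ of distinct vertices of $W$, Chernoff's bound now gives

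$$
\mathbb P\Big(\sum_{k<k'}\sum_iY_{-1}(\xi^i_{x_kx_{k'}})<-\sqrt{6N\delta h}\,\ell^{3/2}\Big)\le e^{-2\ell h}.
$$

A union bound over all sequences costs at most $\sum_{\ell\ge2}m^\ell e^{-2\ell h}\le e^{-h}$. At most $2R$ vertices have $d(w)\le R$. Outside this exceptional event, every $\pi$ and every $R$ therefore satisfy

$$
S_R:=\sum_{e\subseteq W:\ r_e\le R}\ \sum_iY_{-1}(\xi_e^i)\ge-7\sqrt{N\delta h}\,R^{3/2}.
$$

Put $g(R)=K\theta/R-(K\theta/R)^2$ for $1\le R\le m$, and $g(m+1)=0$. This sequence is nonincreasing because $K\theta\le1/2$. Summing by parts twice,

$$
\begin{aligned}
\sum_{e\subseteq W}g(r_e)\sum_iY_{-1}(\xi^i_e)&=\sum_{R=1}^m\big(g(R)-g(R+1)\big)S_R\\
&\ge-7\sqrt{N\delta h}\sum_{R=1}^m\frac{K\theta}{R}\cdot\frac32\sqrt R\ \ge\ -21K\theta\sqrt{sh}.
\end{aligned}\tag{6}
$$

*Step 4: conclusion.* For $|z|\le1/2$, (3) implies

$$
\log(1+zY_b)\ge zY_b-z^2Y_b^2\ge(z-z^2)Y_b-3\delta z^2.
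$$

At most $4R$ inner pairs have $r_e=R$, so $\sum_ea_e^2\le m+4K^2m$. Let $T=-\sum_{e\text{ star}}\sum_iY_{b_e}(\xi^i_e)$, evaluated at $\pi^*$. Combining (5) and (6),

$$
h\ge(\theta+\theta^2)T-C\theta\sqrt{sh}-Cs\theta^2.
$$

By the choice of $\theta$, this gives $T\le C(\sqrt{sh}+h)$. Finally, the last identity in (3) shows that

$$
jZ(v,I(\pi^*))=T+\sum_{w\in W}\sum_iY_1(\xi^i_{vw}).
$$

The double sum does not involve $\pi^*$. By (2), it is at most $\sqrt{2sh}+h$ except with probability $e^{-h}$. The exceptional probabilities add to at most $(m+3)e^{-h}+m^2e^{-N/18}$. ∎

**Lemma 2 (Inversions at one vertex).** *Let $\pi$ order $W\cup\{v\}$, and define $d(w)$ and $r_e$ as above. Let $F$ be a union of sets $\mathrm{Inv}(\pi,\pi')$, where each $\pi'$ has $v$ in the same position as $\pi$. Then the number $\deg_F(v)$ of pairs of $F$ containing $v$ satisfies*

$$
\deg_F(v)\le18\Lambda,\qquad\text{where }\ \Lambda=\sum_{e\in F,\ e\subseteq W}1/r_e.
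$$

**Proof.** Call an $F$-neighbor $w$ of $v$ *paid* if at least $d(w)/2$ of the vertices strictly between $w$ and $v$ are $F$-neighbors of $w$. Each resulting pair has weight $1/d(w)$ in $\Lambda$, and $w$ is its unique endpoint farther from $v$. So there are at most $2\Lambda$ paid neighbors.

If an unpaid neighbor exists, choose one, $w$, with $R=d(w)$ largest. There are at most $2R$ unpaid neighbors. Take an ordering $\pi'$ in the union that inverts $\{v,w\}$, and say that a vertex *crosses* if $\pi'$ inverts it with $v$.

Every vertex between $w$ and $v$ either crosses or is inverted with $w$. Since $w$ is unpaid, more than $R/2$ vertices on its side of $v$ and within distance $R$ cross, counting $w$ itself. The position of $v$ is unchanged, so more than $R/2$ vertices cross from the opposite side.

Among the latter, those at distance greater than $R$ are paid, so they number at most $2\Lambda$. Each of the others is inverted with all crossing vertices on the side of $w$. It thus lies in more than $R/2$ pairs of weight at least $1/R$, and these pairs are different for different vertices. So the others also number at most $2\Lambda$.

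Hence $R/2\le4\Lambda$, and $\deg_F(v)\le2\Lambda+2R\le18\Lambda$. ∎

## C Proof of Theorem 2

**Proof.** If $U=0$, then $\mathcal E_1$ implies recovery, so assume $U\ge1$. Fix an extension $\tau$, orient all pairs along it, and let $H$ be the set of unconnected pairs. For a prefix $D$ of $\tau$, put

$$
F(\pi,D)=\{(x,y)\in D\times(V\setminus D):y<_\pi x\}.
$$

Let $\mathcal F$ consist of the nonempty sets $F(\pi,D)\cap H$, over all prefixes $D$ and all $\pi$ with $|\mathrm{Inv}(\tau,\pi)|\le2U$. We claim that $\mathcal E_1$ and the following two events imply recovery:

- $(\mathcal E_4)$ $|X_e|\le\epsilon N$ for all $e\in H$.
- $(\mathcal E_5)$ $|X(F)|<\epsilon N$ for all $F\in\mathcal F$.

Let $\pi$ be optimal and reverse $k$ true arcs. Comparing it with $\tau$ gives $0\ge X(\mathrm{Inv}(\tau,\pi))\ge(k-U)\epsilon N$. Hence $k\le U$ and $|\mathrm{Inv}(\tau,\pi)|\le2U$.

Suppose $k\ge1$, and choose $D$ separating the ends of a reversed arc. List $D$ first and $V\setminus D$ second, each in its $\pi$-order. This reverses exactly $F(\pi,D)$, so optimality gives $X(F(\pi,D))\le0$. By $\mathcal E_1$, we get $X(F(\pi,D)\cap H)\le-\epsilon N$, contradicting $\mathcal E_5$. This proves the claim.

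To bound the probabilities, put $s=N\delta U$ and $h=cN\epsilon^2/(U\delta+\epsilon)$. Then

$$
\sqrt{sh}+h\le(\sqrt c+c)\epsilon N.\tag{7}
$$

The theorem is trivial if $h<\sqrt U$, so assume $h\ge\sqrt U$. For small $c$, (2) gives $\mathbb P(\mathcal E_4^c)\le2Ue^{-h}\le2e^{\sqrt U-h}$.

For $\mathcal E_5$, let $t_i=2^{i+1}$, and let $J\ge1$ be least with $t_J\ge\sqrt{s/h}$. Apply Lemma 3 below at each of $t_1,\dots,t_J$, and choose a representative of every cell. For $F\in\mathcal F$, let $F_i$ be its representative at level $i$, and put $F_0=\emptyset$.

We have $|F_i\triangle F_{i-1}|\le CU/t_i$, and there are at most $\exp(Ct_i^{3/4}h)$ possible pairs $(F_i,F_{i-1})$. Apply (2) with a large constant multiple of $t_i^{3/4}h$ in place of $h$. By a union bound, except with probability $e^{-h}/2$, all $F$ and $i$ satisfy

$$
|X(F_i)-X(F_{i-1})|\le C\big(t_i^{-1/8}\sqrt{sh}+t_i^{3/4}h\big).
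$$

The remainder $|X(F)-X(F_J)|$ is at most the number of nonzero votes on the gap of the level-$J$ cell of $F$. This number has mean at most $Cs/t_J$. By (2) and another union bound, it is at most $C(s/t_J+t_J^{3/4}h)$ for all cells, except with probability $e^{-h}/2$.

Summing over the levels and using $\sqrt{s/h}\le t_J\le4+2\sqrt{s/h}$ gives

$$
\max_{F\in\mathcal F}|X(F)|\le C\big(\sqrt{sh}+t_Jh+s/t_J\big)\le C\big(\sqrt{sh}+h\big).
$$

For small $c$, (7) makes this less than $\epsilon N$. Thus $\mathbb P(\mathcal E_5^c)\le e^{-h}$, and the theorem follows. ∎

**Lemma 3 (Bracketing).** *For every $t\ge4$, the family $\mathcal F$ can be partitioned into at most $\exp(Ct^{3/4}\sqrt U)$ cells such that the* gap *of each cell, meaning the union of its members minus their intersection, has at most $CU/t$ pairs.*

**Proof.** Put $M=2U$, and fix one representation $(\pi,D)$ of each member of $\mathcal F$. A cell will be specified by a prefix, a shape and two codes.

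*The prefix.* If $\pi$ inverts a pair, every vertex between its ends in $\tau$ is inverted with at least one of them. So the ends are at distance at most $M$ in $\tau$. Since $D$ separates an inverted pair of $H$, there are at most $UM$ choices of $D$.

*The shape.* Label $D$ by $1,2,\dots$ in reverse $\tau$-order, and let $\alpha(x)$ be the rank of $x$ within $D$ in reverse $\pi$-order. Label $V\setminus D$ by $1,2,\dots$ in $\tau$-order, and let $\beta(y)$ be the rank of $y$ within that set in $\pi$-order. Then

$$
\lambda=\{(\alpha(x),\beta(y)):(x,y)\in F(\pi,D)\}
$$

is closed under decreasing either coordinate. It is therefore a Young diagram of size at most $M$. The standard bound $e^{C\sqrt k}$ on the number of partitions of an integer $k$ leaves $e^{C\sqrt M}$ choices of $\lambda$.

*The codes.* The permutation $\alpha$ has at most $M$ inversions, and $x$ belongs to at least $|\alpha(x)-x|$ of them. Hence $\sum_x|\alpha(x)-x|\le2M$ (Diaconis and Graham 1977), and the numbers $d_x=\max\{\alpha(x)-x,0\}$ sum to at most $M$. Put $b=\lceil\sqrt M\rceil$. Since $\sum_x\log(\alpha(x)/x)=0$,

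$$
\sum_x\Big|\log\frac{\alpha(x)}x\Big|=2\sum_x\log\Big(1+\frac{d_x}x\Big)\le2\sum_x\frac{d_x}b+2\sum_{x\le b}\log\frac bx\le6\sqrt M.
$$

The code of $\alpha$ is the vector with entries $t\log(\alpha(x)/x)$ rounded toward zero. Its $\ell_1$ norm is at most $L=\lfloor6t\sqrt M\rfloor$.

A nonzero entry at $x$ forces $|\alpha(x)-x|\ge x/(2t)$. So the support of the code is a set of distinct positive integers with sum at most $4tM$. There are at most $e^{C\sqrt{tM}}$ such sets, and each has size at most $a=\lceil3\sqrt{tM}\rceil$. Given the support, there are at most $2^a\binom{a+L}a\le(C\sqrt t)^a$ codes. Define and count the code of $\beta$ in the same way. The total number of cells is at most

$$
\exp\big(C\sqrt{tM}\log t\big)\le\exp\big(Ct^{3/4}\sqrt U\big).
$$

*The gap.* Fix a member of a cell, with rank maps $\alpha_0,\beta_0$. The rank maps of any other member agree with these pointwise within a factor $\gamma=e^{2/t}<2$. In the coordinates $(\alpha_0(x),\beta_0(y))$, each set $F(\pi,D)$ of the cell therefore contains $\lambda^-$ and is contained in $\lambda^+$, where

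$$
\lambda^-=\{(i,j):(\lfloor\gamma i\rfloor,\lfloor\gamma j\rfloor)\in\lambda\},\qquad \lambda^+=\{(i,j):(\lceil i/\gamma\rceil,\lceil j/\gamma\rceil)\in\lambda\}.
$$

Both diagrams arise from $\lambda$ by rescaling its rows and then its columns. For $\lambda^+$, a line of length $\ell\ge1$ gets length at most $\gamma\ell$. For $\lambda^-$, it gets length $\lceil(\ell+1)/\gamma\rceil-1\ge(2/\gamma-1)\ell$. Hence

$$
|\lambda^+\setminus\lambda^-|\le\big(\gamma^2-(2/\gamma-1)^2\big)M\le CM/t.
$$

Intersecting with $H$ can only shrink the gap. ∎

## D Proof of Theorem 3

**Proof.** Theorem 1 gives the upper bound in (i) and the lower bound on the exponent in (iii). Theorem 2 gives the upper bound in the first case of (ii).

If $\delta U\le\epsilon/2$, Chernoff's bound shows that the unconnected pairs receive fewer than $\epsilon N$ nonzero votes in total, except with probability $e^{-\epsilon N/6}$. On this event and $\mathcal E_1$, every extension beats every non-extension. This gives the upper bound in the second case of (ii).

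For the converse bounds we use Lemmas 4 and 5 below. The *gain* of a rearrangement means half the increase in score. We also use the inequality $1-(1-a)^k\ge\frac12\min\{1,ka\}$ for $a\in[0,1]$.

*The term $\log(n/\eta)$.* Let $G$ be a total order and let $N$ be odd. The relative entropy between a true-arc vote and its negative is

$$
2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2.
$$

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. By symmetry, it gives $\mathbb P(X_{uv}<0)\ge\frac14e^{-16N\epsilon^2}$ for each arc. A negative margin on any of the $n-1$ consecutive pairs causes failure. So the failure probability exceeds $\eta$ for all odd $N<\log(n/(16\eta))/(16\epsilon^2)$, and

$$
N^*(G,\eta)\ge c\log(n/\eta)/\epsilon^2.\tag{8}
$$

This graph belongs to every class in (i) and (ii).

*The term $\delta\kappa\log(n/\eta)$.* By (8), we may assume that $\delta\kappa$, and hence $\kappa$ and $n$, exceed a large constant. Put $m=2\lfloor\kappa/4\rfloor$ and $r=\lfloor\sqrt m\rfloor$. A *block* is the disjoint union of a total order $w_1,\dots,w_m$ and $r$ vertex-disjoint *special* arcs. It has $m+2r\le\kappa$ vertices.

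Stack as many blocks as fit, followed by the leftover vertices one at a time, and add all arcs from earlier parts to later parts. The graph is transitive, has $\kappa(G)\le\kappa$, and contains at least $c\sqrt n$ special arcs. Set

$$
k=\Big\lfloor\tfrac18\log_{15}(n/\eta)\Big\rfloor,\qquad N=\Big\lfloor\frac{k\delta m}{200\epsilon^2}\Big\rfloor,\qquad s=N\delta m/2.
$$

Then $k$ is large, $k\le s/2$ and $N\le s$.

For a special arc $u\to v$, define the walks $P(b)=\sum_{i\le b}X_{vw_i}$ and $Q(a)=\sum_{i>a}X_{w_iu}$. Consider the three events

$$
P(m/2)\ge\sqrt{ks/8},\qquad \min_{b\le m/2}P(b)\ge-2\sqrt s,\qquad \min_{b\ge m/2}\big(P(b)-P(m/2)\big)\ge-2\sqrt s.
$$

By Lemma 4 and Kolmogorov's maximal inequality, their probabilities are at least $15^{-k}$, $3/4$ and $3/4$. They are increasing events in independent variables, so they are positively correlated by Harris's inequality.

Call the arc *bad* if these events hold both for $P$ and for $Q$ read from the other end. This has probability at least $15^{-2k}/4$, independently for different special arcs. If $a\le b$, then $a\le m/2$ or $b\ge m/2$. So a bad arc satisfies

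$$
P(b)+Q(a)\ge\sqrt{ks/8}-4\sqrt s\qquad\text{for all }a\le b.
$$

Condition on all the walks and take the first bad arc, if there is one. Let $J$ be the sum of the absolute margins between its ends and the other special vertices of its block. Then $\mathbb EJ\le4r\sqrt{N\delta}\le6\sqrt s$. By the inequalities of Markov and Chebyshev, with conditional probability at least $1/2$ we have both $J\le24\sqrt s$ and $X_{uv}\le2\epsilon N+2\sqrt s$.

In any extension, let $a\le b$ count the vertices $w_i$ before $u$ and before $v$. Moving $v$ to the start of the block and $u$ to its end gains at least

$$
P(b)+Q(a)-J-X_{uv}\ge\sqrt{ks/8}-30\sqrt s-2\epsilon N\ge\sqrt{ks}/4-2\epsilon N>0.
$$

So no extension is optimal. The failure probability is at least $\frac14\min\{1,c\sqrt n\,(\eta/n)^{1/4}\}$, which exceeds $\eta$ for large $n$. This proves (i).

For (ii) we construct two graphs, each with at most $\sqrt U\le n$ vertices. We pad each to $n$ vertices with a total order that receives an arc from every vertex of the construction. The padding adds no unconnected pairs and does not affect the rearrangements below.

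*The term $\delta U^{3/2}$.* By (8), we may assume that $\delta U^{3/2}$ is large. Let $B$ be a large absolute integer, and let $r$ be the largest power of two with $(B+1)r+1\le\sqrt U$. Take sets with $|L|=Br-1$ and $|R|=r$, and only the arcs $L\to u\to v\to R$. Put

$$
N=\lfloor10^{-6}\delta Br^3/\epsilon^2\rfloor,\qquad s=N\delta Br.
$$

Then $r$ and $N\epsilon^2$ are large. Also $s\asymp(\delta U/\epsilon)^2$, so $s\ge2$ if $C_0$ is large enough.

For $y\in R$, let $T_y=X(y,L\cup\{u\})$. Let $R_+=\{y:T_y>0\}$ and $R_-=R\setminus R_+$. Every extension has the form $L,u,v,R$. Rearranging it as $v,R_+,L,u,R_-$, with the order of $L$ unchanged, gains at least

$$
\sum_{y\in R_+}T_y-\mathrm{OPT}(R)+X(v,L)-X_{uv}.
$$

Here $\mathrm{OPT}(R)$ is the largest score of an ordering of $R$. By reversal, the smallest score is $-\mathrm{OPT}(R)$. Each of the following holds with probability at least $0.9$:

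- The first sum is at least $(r/30)\sqrt{s/8}$, by Lemma 4 with $k=1$, independence of the $T_y$, and Chebyshev's inequality.
- $\mathrm{OPT}(R)\le Cr\sqrt{s/B}\le r\sqrt s/400$, by Lemma 5, Markov's inequality and the choice of $B$.
- $X(v,L)\ge-4\sqrt s\ge-r\sqrt s/400$, by Chebyshev's inequality.
- $X_{uv}\le3\epsilon N$, by Hoeffding's inequality.

With probability at least $0.6$, every extension therefore admits a gain of at least $r\sqrt s/200-3\epsilon N>0$. Hence $N^*(G,\eta)\ge c\delta U^{3/2}/\epsilon^2$.

*The term $\delta U\log(1/\eta)$.* By (8), we may assume that $\delta U$ is large. Take two total orders on $r=\lfloor\sqrt U/2\rfloor$ vertices each. Join them only by an arc $u\to v$ from the end of the first to the start of the second. Put

$$
k=\lfloor\log_{15}(1/(2\eta))\rfloor\ge1,\qquad N=\Big\lfloor\frac{k\delta(r^2-1)}{100\epsilon^2}\Big\rfloor,\qquad s=N\delta(r^2-1)\ge2k.
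$$

Swapping the two parts of the unique extension gains $S-X_{uv}$, where $S$ is a sum of neutral votes with variance $s$, independent of $X_{uv}$. By Lemma 4 and Hoeffding's inequality,

$$
S\ge\sqrt{ks/8}>3\epsilon N\ge X_{uv}
$$

with probability at least $0.9\cdot15^{-k}>\eta$. The largest of the three lower bounds is at least a third of their sum, which proves (ii).

*The exponent of each instance.* Let $G$ be transitive and $\kappa=\kappa(G)$. If $u\to z\to v$, then $W_{uv}\subseteq W_{uz}$. So $\kappa$ is attained by an arc $u\to v$ with no such intermediate vertex. Put $W=W_{uv}$ and $S=W\cup\{u,v\}$.

If $x\to z\to y$ with $x,y\in S$, then $x,y\in W$, and transitivity forces $z\in W$. Hence some extension lists first the vertices outside $S$ that have an arc into $S$, then $S$, and then the rest. Rearrange $S$ as $v,W,u$, keeping the order of $W$. The resulting ordering $\pi_0$ reverses only the arc $u\to v$.

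Maximizing the score is the same as minimizing the *loss* $\sum_{x<_\pi y}\max\{-X_{xy},0\}$. In each case below we constrain some of the margins. Independently, and with probability tending to one as $N\to\infty$, all remaining true margins are positive and the remaining unconnected margins have total absolute value at most $\epsilon N/2$.

If $\delta\kappa\le10$, require $X_{uv}\le-\epsilon N$. By Cramér's theorem and the relative entropy bound above, this has probability at least $e^{-16N\epsilon^2-o(N)}$. Then $\pi_0$ has loss at most $\epsilon N/2$, while every extension has loss at least $\epsilon N$.

If $\delta\kappa>10$, require $X_{uv}\le3\epsilon N$, and $X_{vw},X_{wu}\ge4\epsilon N/\kappa$ for all $w\in W$. Apply Lemma 4 with $k=\lceil128\epsilon^2N/(\delta\kappa^2)\rceil$, which is at most $N\delta/2$ for large $N$. The requirements hold with probability at least

$$
(1-o(1))\,15^{-2k\kappa}\ge e^{-CN\epsilon^2/(\delta\kappa)}
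$$

for large $N$. Then $\pi_0$ has loss at most $3.5\epsilon N$. An extension $\pi$ cannot have $v<_\pi w<_\pi u$ for any $w$, so its loss is at least $4\epsilon N$.

In both cases no extension is optimal, which proves (iii). ∎

The last two lemmas are standard estimates. We include proofs that are uniform in $\delta$.

**Lemma 4.** *Let $S$ be a sum of independent neutral votes with total variance $s$. For every integer $1\le k\le s/2$, we have $\mathbb P(S\ge\sqrt{ks/8})\ge15^{-k}$.*

**Proof.** There are at least $s\ge2k$ votes. Split them into $k$ nearly equal groups, each with variance $s'\ge s/(2k)\ge1$. The sum of a group has fourth moment at most $s'+3s'^2\le4s'^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt{s'}/2$ with probability at least $9/128>1/15$. If this happens in all $k$ independent groups, then $S\ge\sqrt{ks/8}$. ∎

**Lemma 5 (after de la Vega).** *If $|R|=r$ is a power of two and all pairs in $R$ are unconnected, then $\mathbb E\,\mathrm{OPT}(R)\le C\sqrt{N\delta}\,r^{3/2}$.*

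**Proof.** The score of an ordering is the number of nonzero votes minus twice the number of backward votes. For $1\le j\le\log_2r$, cut the ordering into $2^j$ equal intervals. Let level $j$ consist of the pairs with one end in interval $2i-1$ and the other in interval $2i$, for some $i$. The levels partition all pairs.

Level $j$ has at most $2^{jr}$ possible configurations. For each, the number $B_j$ of backward votes is binomial with mean $\mu_j=N\delta r^2/2^{j+2}$, so $\mathbb Ee^{\theta(\mu_j-B_j)}\le e^{\mu_j\theta^2/2}$ for $\theta\ge0$. The usual exponential-moment bound for a maximum gives $\mathbb E\max(\mu_j-B_j)\le\sqrt{2\mu_jjr}$. The expected number of nonzero votes is $2\sum_j\mu_j$. Therefore

$$
\mathbb E\,\mathrm{OPT}(R)\le2\sum_j\sqrt{2\mu_jjr}\le C\sqrt{N\delta}\,r^{3/2}.\qquad∎
$$

## E Proof of Proposition 1

**Proof.** The bound on $\mathbb P(\mathcal E_1^c)$ uses only independence of the evaluators. Let $H$ be the set of unconnected pairs. On $\mathcal E_1$, recovery holds whenever $\sum_{e\in H}|X_e|<\epsilon N$.

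Let $S$ be a sum of $N$ independent neutral votes. For $\theta\ge0$, Jensen's inequality and symmetry give

$$
\mathbb E\exp\Big(\frac\theta U\sum_{e\in H}|X_e|\Big)\le\mathbb Ee^{\theta|S|}\le2\,\mathbb Ee^{\theta S}.
$$

Bernstein's exponential-moment bound states that

$$
\inf_{\theta\ge0}e^{-\theta t}\,\mathbb Ee^{\theta S}\le\exp\Big(-\frac{t^2}{2N\delta+2t/3}\Big).
$$

Markov's inequality with $t=\epsilon N/U$ now proves the first claim.

For the second claim, write $U=r^2-1$. Take two total orders of size $r$ joined by one arc $u\to v$, as in Appendix D. Let each evaluator cast one common neutral vote on all $U$ unconnected pairs, oriented from the second part to the first, independently of its votes on true arcs. Swapping the two parts gains $US-X_{uv}$.

Put $k=\lfloor\log_{15}(1/(2\eta))\rfloor$ and $N=\lfloor k\delta U^2/(100\epsilon^2)\rfloor$. When $\delta U$ is large, $k\le N\delta/2$ and $N\epsilon^2$ is large. By Lemma 4 and Hoeffding's inequality,

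$$
US\ge U\sqrt{kN\delta/8}>3\epsilon N\ge X_{uv}
$$

with probability at least $0.9\cdot15^{-k}>\eta$. Hence $N^*(G,\eta)>N$. ∎
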